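# On the Price of Averaging in Monadic Backward Induction

Claude

*Autonomous unpublished manuscript*

## Abstract

Monadic backward induction is correct when the measure that aggregates outcomes is a monotone Eilenberg–Moore algebra that commutes with adding rewards. Brede and Botta, who proved this, observed that the arithmetic average is not an algebra for the usual list monad. But lists carry infinitely many monad structures, and other containers carry more. We ask whether one of them accommodates the average.

We consider real rewards combined by addition, and any monad structure on a finitary container that can hold at least two entries. We show that a measure which meets the conditions and is symmetric in the entries is, on non-empty structures, the minimum, the maximum or a log-sum-exp with integer multiplicities. The average is therefore never admissible.

It can, however, be approximated. For every ε > 0 we construct a finitary container monad with an admissible measure that is within ε of the average for entries in [0,1]. In any such monad, for small ε, substituting a three-entry structure into itself yields a structure whose length is at least a tower of twos of height Ω(1/ε). Our construction achieves height O(1/ε). The lower bound covers plain lists, while the construction uses a larger container.

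## 1 Introduction

Backward induction solves a finite-horizon sequential decision problem (SDP) by aggregating uncertain outcomes one step at a time. In the framework of Botta, Jansson and Ionescu (2017), a monad describes the uncertainty and a *measure* does the aggregation. Brede and Botta (2021) give three conditions under which, for a monotone measure, stepwise aggregation agrees with measuring the total rewards of complete trajectories. We call a monotone measure that meets them *admissible*.

Their most instructive counter-example is the average of a list, which is incompatible with concatenation. They briefly consider building the average into *join*, and set this aside because the resulting operation is not natural. Yet concatenation is only one of infinitely many lawful joins on lists (McDermott, Piróg and Uustalu, 2020). A natural join may repeat entries, and repetition seems to be just what is needed to keep the outcomes of a list equally likely. This leads to three questions:

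- Is the average admissible for some other monad structure on lists, or on some other container?
- Which measures that treat all entries alike can be made admissible in this way?
- If the average cannot, how closely can it be approximated, and at what cost?

We answer them for real rewards combined by addition, and for finitary containers that can hold at least two entries:

- No monad structure makes the average admissible (Proposition 3).
- Whatever the monad structure, a symmetric admissible measure is the minimum, the maximum or a log-sum-exp with integer multiplicities (Theorem 4). We assume neither continuity nor strict monotonicity.
- For every ε > 0, some container monad has an admissible measure that is ε-close to the average. For small ε, the least possible length of a three-by-three join in such a monad is a tower of height Θ(1/ε) (Theorem 8). With concatenation this length is nine.

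The closest earlier result is due to McDermott *et al.* (2020). They show that a monad on non-empty lists that extends the length-graded one, and hence concatenates rectangular lists of lists, must be the usual monad. We assume nothing about the join, allow other containers and obtain quantitative bounds. The criteria compatible with dynamic programming have also been classified in probabilistic settings (Kupper and Schachermayer, 2009; Marthe, Garivier and Vernade, 2023; Benyamine *et al.*, 2026). There the rule for composing uncertainty is given, whereas here it is the unknown.

Sec. 2 gives two examples and Sec. 3 fixes the setting. We rule out the average in Sec. 4, treat symmetric measures in Sec. 5 and prove the tower bounds in Sec. 6. Sec. 7 discusses what remains open. We work classically, with sets, and the proofs are not machine-checked.

## 2 Non-standard joins

For the usual list monad, the average of `concat [[1],[2,3]]` is 2, while the average of the two inner averages is 1.75. The first example below tries to repair this by repetition and fails. The second shows that a join which repeats entries can nevertheless be lawful. Both use non-empty lists with `pure x = [x]`.

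**Example 1** (*Padding*). Repeat each inner list until its length is the least common multiple of all inner lengths, then concatenate. This join respects averages, but it is not associative. The two ways of flattening `[[[a,b]],[[c],[d]]]` give `[a,b,c,d]` and `[a,b,a,b,c,c,d,d]`.

**Example 2** (*Repetition*). Fix an integer $c\ge1$. Let `rep xs` be `xs` if `xs` is a singleton, and $c$ consecutive copies of `xs` otherwise. Define

```
join [xs] = xs
join xss  = concat (map rep xss)     if length xss ≥ 2
```

The unit laws are immediate, and so is associativity when the outermost list is a singleton. In the remaining case, associativity follows from the identity `rep (join xss) = concat (map rep (rep xss))`.

For $\beta\ne0$, let the measure of `xs` be $\beta^{-1}\log\sum e^{\beta a}$, where $a$ ranges over the entries of `rep xs`. The same identity shows that this is an algebra for the new join. For $c\ge2$ it is not an algebra for concatenation. So a change of join can make new measures admissible.

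## 3 The framework

### 3.1 Containers

A *finitary container* is a functor
$$M X=\coprod_{s\in S}X^{P_s}/G_s,$$
where each *shape* $s$ has a finite set $P_s$ of positions and a group $G_s$ of permutations of $P_s$ (Abbott *et al.*, 2004). Trivial groups give lists and trees, and full symmetric groups give multisets.

We call $u\in MX$ a *structure*. Its *length* $|u|$ is its number of positions, and $\#_xu$ is the number of its entries equal to $x$. A structure $v\in MQ$ is *generic on* $Q$ if every element of $Q$ occurs in it exactly once. Every structure has the form $\mathit{map}\ \pi\ v$ with $v$ generic.

Throughout, **$M$ is a finitary container that has a structure of length at least two, equipped with an arbitrary monad structure.** We write $u\gg\!\!=k$ for $\mathit{join}\,(\mathit{map}\ k\ u)$, and $u\otimes v$ for $u\gg\!\!=\lambda i.\,\mathit{map}\,(\lambda j.(i,j))\,v$.

Naturality with respect to inclusions of subsets gives:

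> **(N)** Every entry of $u\gg\!\!=k$ is an entry of $k\,x$ for some entry $x$ of $u$.

Naturality also shows that all entries of $\mathit{pure}\ x$ equal $x$. It has at least one entry, by (N) applied to $u=u\gg\!\!=\mathit{pure}$.

### 3.2 Admissible measures

A measure $\mathit{meas}:M\mathbb R\to\mathbb R$ is *monotone* if $f\le g$ implies $\mathit{meas}\,(\mathit{map}\ f\ u)\le \mathit{meas}\,(\mathit{map}\ g\ u)$. It is *admissible* if it is monotone and meets the following conditions.

**Condition 1.** $\mathit{meas}\,(\mathit{pure}\ a)=a$.

**Condition 2.** $\mathit{meas}\,(\mathit{join}\ U)=\mathit{meas}\,(\mathit{map}\ \mathit{meas}\ U)$ whenever $U$ and its entries are non-empty.

**Condition 3.** $\mathit{meas}\,(\mathit{map}\,(a+)\,u)=a+\mathit{meas}\ u$ whenever $u$ is non-empty.

Brede and Botta require Condition 2 for all $U$. Weakening it strengthens our negative results, and makes no difference to our constructions, which have no empty structures.

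Their theorem compares two values of a policy sequence. The function $\mathit{val}$ adds the current reward and applies the measure at every step. The function $\mathit{val}'$ builds the $M$-structure of trajectories, sums the rewards along each, and applies the measure once. Under their conditions, and with non-empty transitions, $\mathit{val}=\mathit{val}'$. Backward induction optimises $\mathit{val}$ provided each stepwise maximum is attained, so it then optimises $\mathit{val}'$ as well.

For an admissible measure, $w\in MX$ and $x\in\mathbb R^X$, put $f_w(x)=\mathit{meas}\,(\mathit{map}\ x\ w)$. If $u$ and all $k\,i$ are non-empty, Condition 2 reads
$$f_{u\gg\!=k}(x)=f_u\bigl(i\mapsto f_{k\,i}(x)\bigr).\tag{1}$$
By Condition 3 the right-hand side is not constant in $x$, so $u\gg\!\!=k$ is non-empty too.

We write $\mathit{avg}\ u$ for the average of the entries of a non-empty structure. Its values on empty structures may be chosen arbitrarily.

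## 4 The problem with the average

The monad laws allow a substitution to be carried out a few entries at a time, and every order must give the same finite result. This limits how much a join can copy.

### 4.1 Partial substitution

Fix a non-empty structure $t$, generic on $T$. Let $u$ be generic on $P$ and let $A\subseteq P$. Define $h_A$ on $P\sqcup(P\times T)$ by $h_A\,i=\mathit{map}\,(\lambda j.(i,j))\,t$ for $i\in A$, and by $\mathit{pure}$ on all other arguments. Define $k_A$ on $P$ by $k_A\,i=\mathit{map}\,(\lambda j.i)\,t$ for $i\in A$, and by $\mathit{pure}$ otherwise. Put
$$u^A=u\gg\!\!=h_A,\qquad u_A=u\gg\!\!=k_A .$$
Thus $u_A$ is $u^A$ with each $(i,j)$ relabelled as $i$, and the two have the same shape. For disjoint $A$ and $B$, the monad laws give
$$u^{A\cup B}=u^A\gg\!\!=h_B,\qquad u_{A\cup B}=u_A\gg\!\!=k_B.\tag{2}$$

A *configuration* is a pair $(u,Z)$ with $u$ generic on $P$ and $Z\subseteq P$. The elements of $Z$ are *open*, and $|u_Z|$ is the *final length*. For $A\subseteq Z$, write $u_A=\mathit{map}\ \pi\ v$ with $v$ generic. We call $(v,\pi^{-1}(Z\setminus A))$ the *successor at* $A$. Its open entries are the copies of the entries that still await substitution.

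**Lemma 1** (*successorLemma*). *In this situation, $\mathit{map}\ \pi\ v_{\pi^{-1}(B\setminus A)}=u_B$ whenever $A\subseteq B\subseteq P$. In particular, passing to a successor preserves the final length.*

*Proof.* With $W=\pi^{-1}(B\setminus A)$ we have $\mathit{map}\ \pi\,(k_W\,q)=k_{B\setminus A}(\pi q)$. So the left-hand side is $u_A\gg\!\!=k_{B\setminus A}$, which is $u_B$ by (2). Take $B=Z$ for the last claim. ∎

The next lemma is named after the game of Kirby and Paris (1982), in which removing one head causes others to be copied.

**Lemma 2** (*hydraLemma*). *Suppose that, for all non-empty generic $u$ and all $A$, every entry of $u$ occurs in $u_A$. Then some generic $u$ has distinct entries $p,q$ with $\#_q\,u_{\{p\}}=1$.*

*Proof.* Suppose not, and take a configuration of length $n$ with distinct open entries $p,q$. In $u_{\{p\}}$ the entry $p$ occurs at least once, and every other entry at least twice. The successor at $\{p\}$ therefore has length at least $2n-1>n$, and again has two open entries.

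Iterating gives arbitrarily long configurations with the same final length. But by hypothesis no configuration is longer than its final length. ∎

### 4.2 No join repairs the average

**Proposition 3.** *The average does not meet Condition 2.*

*Proof.* Otherwise it is admissible, since the other requirements clearly hold. Choose $t$ of length $m\ge2$, and let $u$ be generic of length $n\ge1$.

Apply (1) to indicator functions. Every entry of $u$ has frequency $1/n$ in $u_A$, and every pair $(p,j)$ has frequency $1/(nm)$ in $u^{\{p\}}$. Hence $|u_{\{p\}}|\ge nm$, and every entry of $u$ occurs at least $m$ times in $u_{\{p\}}$. This contradicts Lemma 2. ∎

A structure $U$ that violates Condition 2 describes a two-step SDP with a single control. The first transition selects an entry of $U$, and the second selects an entry of that entry and pays it as reward. So for every monad structure there is a problem on which the average gives $\mathit{val}\ne \mathit{val}'$.

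## 5 Symmetric measures

Call a measure *symmetric* if $f_u$ is a symmetric function for every non-empty generic $u$. Such a measure may depend on the shape, but it treats all positions of a shape alike.

**Theorem 4.** *Let $\mathit{meas}$ be symmetric and admissible. Then one of the following holds on all non-empty structures:*

1. *$\mathit{meas}$ is the minimum;*
2. *$\mathit{meas}$ is the maximum;*
3. *there are a real $\beta\neq0$ and positive integers $c_s$ such that a structure of shape $s$ with entries $a_1,\dots,a_n$ has measure*
$$\beta^{-1}\log\Bigl(c_s\sum_{i=1}^n e^{\beta a_i}\Bigr).$$

All three cases occur on non-empty lists, and by Example 2 every positive integer occurs as a multiplicity. For the rest of this section, $\mathit{meas}$ is symmetric and admissible.

### 5.1 Lemmas

**Exchanging variables.** We do not know how often the join repeats a variable. But of two variables, the one that occurs more often has at least as much influence, as in the desirability order of weighted voting games (Isbell, 1958). This is enough to force additional symmetry.

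**Lemma 5** (*exchangeLemma*). *Let $X$ be finite and $w\in MX$ non-empty. If $f_w$ is invariant under a permutation $\pi$ of $X$ that exchanges $a$ and $b$, then it is invariant under the transposition $\sigma=(a\ b)$.*

*Proof.* We may assume $\#_aw\ge\#_bw$, and it suffices to treat $x$ with $x_a\ge x_b$. The entries of $\mathit{map}\ x\ w$ then dominate a rearrangement of the entries of $\mathit{map}\,(x\circ\sigma)\,w$. Symmetry and monotonicity give $f_w(x)\ge f_w(x\circ\sigma)$.

The vector $y=x\circ\sigma\circ\pi$ agrees with $x$ at $a$ and $b$, so the same inequality holds for $y$. Since $\pi$ commutes with $\sigma$,
$$f_w(x\circ\sigma)=f_w(y)\ge f_w(y\circ\sigma)=f_w(x\circ\pi)=f_w(x).\qquad∎$$

**Passing to distributions.** Let $\mathbb A$ be the set of fractions in $[0,1]$ that can be written with a product of positive lengths of structures as denominator. It is dense in $[0,1]$. Let $\mathcal D$ be the set of finitely supported distributions on $\mathbb R$ with probabilities in $\mathbb A$. Put $b_w=f_w(0)$, which depends only on the shape of $w$.

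**Lemma 6** (*meanLemma*). *There is a functional $E:\mathcal D\to\mathbb R$ such that $\mathit{meas}\ u=b_u+E\mu$ whenever $u$ is non-empty and its entries have empirical distribution $\mu$. This functional is the minimum of the support, the maximum of the support, the expectation, or $\mu\mapsto\beta^{-1}\log\int e^{\beta a}\,d\mu(a)$ for some $\beta\ne0$.*

*Proof.* Consider products $w=u_1\otimes\dots\otimes u_r\in MX$, where each $u_i$ is non-empty and generic on $P_i$, and $X=\prod P_i$. By (1), $f_w$ is invariant under products of permutations of the $P_i$. Any two points of $X$ are exchanged by such a product, so $f_w$ is a symmetric function on $\mathbb R^X$ by Lemma 5.

The function $g_w=f_w-b_w$ is symmetric and monotone, commutes with translations, and sends a constant vector to its value. By (1) and Condition 3,
$$g_{w\otimes w'}(x)=g_w\bigl(i\mapsto g_{w'}(j\mapsto x_{ij})\bigr).\tag{3}$$

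Let $w\in MX$ and $w'\in MX'$ be such products, and suppose that the coordinates of $x\in\mathbb R^X$ and $x'\in\mathbb R^{X'}$ have the same empirical distribution $\mu$. The arrays $(i,j)\mapsto x_i$ and $(i,j)\mapsto x'_j$ are rearrangements of each other. So (3) and the symmetry of $g_{w\otimes w'}$ give $g_w(x)=g_{w'}(x')$. Call this common value $E\mu$. The case $r=1$ gives the stated formula for $\mathit{meas}$.

The functional $E$ commutes with translations and has $E\delta_a=a$. It is monotone for stochastic dominance, as one sees by representing two distributions by sorted vectors of the same length. By (3), after passing to common denominators,
$$E\Bigl(\sum_i p_i\mu_i\Bigr)=E\Bigl(\sum_i p_i\,\delta_{E\mu_i}\Bigr)\tag{4}$$
for $\mu_i\in\mathcal D$ and weights $p_i\in\mathbb A$ with sum one.

These properties leave only the four stated possibilities. The argument goes back to Kolmogorov (1930) and Nagumo (1930), and Appendix A proves the version needed here. ∎

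### 5.2 Proof of Theorem 4

We go through the cases of Lemma 6. Let $t$ be any non-empty generic structure.

**Minimum and maximum.** Suppose $E$ is the minimum. Take a generic $u$ of length at least two and an entry $p$. In $w=u^{\{p\}}$, give all pairs $(p,j)$ the value $y$ and all other variables the value $x$.

By (1), the measure is $b_u+\min(x,b_t+y)$. By Lemma 6, it is also one of the functions $b_w+x$, $b_w+y$ and $b_w+\min(x,y)$. Only the last can match, and only if $b_t=0$. As $t$ was arbitrary, $\mathit{meas}$ is the minimum. The maximum is dual.

**Expectation.** Here $f_w(x)=b_w+\mathit{avg}\,(\mathit{map}\ x\ w)$. Comparing linear parts in (1) shows that $\mathit{avg}$ meets Condition 2. This contradicts Proposition 3.

**Exponential mean.** Put $c_w=e^{\beta b_w}/|w|>0$. This number depends only on the shape of $w$, and
$$e^{\beta f_w(x)}=c_w\sum_i(\#_iw)\,e^{\beta x_i}.$$
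Let $u$ be non-empty and generic, and let $w=u^A$. Comparing coefficients in (1), with the help of Condition 1, gives
$$c_w\,\#_iw=c_u\quad(i\notin A),\qquad c_w\,\#_{(i,j)}w=c_u\,c_t\quad(i\in A).$$
All these multiplicities are positive, so Lemma 2 applies. It gives $u$, $p$ and $q\neq p$ such that $q$ occurs once in $w=u^{\{p\}}$. The first equation yields $c_w=c_u$. The second then yields $c_t=\#_{(p,j)}w$, a positive integer. ∎

### 5.3 Consequences for familiar measures

In the third case, a structure with $n\ge2$ entries equal to $a$ has measure $a+\beta^{-1}\log(c_sn)\neq a$. Hence:

**Corollary 7.** *A symmetric admissible measure that sends every non-empty constant structure to its value is the minimum or the maximum on non-empty structures.*

So no monad structure on lists or multisets admits the median, the midrange, the mean of the worst half of the outcomes, or the normalised exponential mean $\beta^{-1}\log(\frac1n\sum e^{\beta a_i})$.

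## 6 Approximating the average

We now drop symmetry. Call a measure *ε-close to the average* if $|\mathit{meas}\ u-\mathit{avg}\ u|\le\varepsilon$ for all non-empty $u$ with entries in $[0,1]$. Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(h+1)=2^{\mathrm{tow}(h)}$.

**Theorem 8.** *There are absolute constants $c,C,\varepsilon_0>0$ with the following properties.*

1. *Let $0<\varepsilon\le\varepsilon_0$. If a finitary container monad has an admissible measure that is ε-close to the average, then every structure $t$ of length three satisfies*
$$|t\otimes t|\ge\mathrm{tow}(\lfloor c/\varepsilon\rfloor).$$
2. *For every $0<\varepsilon\le1$ there is a finitary container monad, with trivial groups and no empty structures, that has an admissible weighted average which is ε-close to the average. It has a "basic" shape of every positive length, on which the measure is exactly the average. For $t$ of the basic shape of length three,*
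$$|t\otimes t|\le\mathrm{tow}(\lceil C/\varepsilon\rceil).$$

### 6.1 The lower bound

Put $\eta=3\varepsilon$ and assume $\eta\le1/5400$. Let $U$ be a non-empty structure of non-empty structures with entries in $[0,1]$. Consecutive terms of the sequence
$$\mathit{avg}(\mathit{join}\ U),\quad \mathit{meas}(\mathit{map}\ \mathit{meas}\ U),\quad \mathit{meas}(\mathit{map}\ \mathit{avg}\ U),\quad \mathit{avg}(\mathit{map}\ \mathit{avg}\ U)$$
differ by at most $\varepsilon$. The first comparison uses Condition 2, and the second uses monotonicity and Condition 3. Hence
$$|\mathit{avg}(\mathit{join}\ U)-\mathit{avg}(\mathit{map}\ \mathit{avg}\ U)|\le\eta.\tag{5}$$

We may take $t$ generic on $T=\{1,2,3\}$. The proof of Proposition 3 no longer works: a single substitution into a long structure has too little weight to force any copying, and it may even discard entries. We show instead that in a random sequence of substitutions, *most* steps double the length.

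**Lemma 9** (*growthLemma*). *Let $(u,Z)$ be a configuration of length $n\geq1$ in which a fraction $z\ge1/6$ of the entries is open. Then some successor has length at least $n\cdot\max(2,2^{250\eta n})$ and open fraction at least $z-1/n-501\eta$.*

*Proof.* Let $u$ be generic on $P$, and put $N_A=|u_A|$ for $A\subseteq Z$. Applying (5) to the indicator function of $I\subseteq P$ gives
$$\Bigl|\sum_{i\in I}\frac{\#_iu_A}{N_A}-\frac{|I|}{n}\Bigr|\le\eta.\tag{6}$$
Taking for $I$ the set of entries that do not occur in $u_A$, we get $N_A\ge(1-\eta)n$. The same argument applies to successors, so Lemma 1 gives
$$N_B\ge N_A/2\qquad(A\subseteq B\subseteq Z).\tag{7}$$

*Intact entries.* For each $A\subseteq Z$, fix a successor $(v,Z')$ at $A$, with $u_A=\mathit{map}\ \pi\ v$. Call $q\in Z'$ *intact* if all three pairs $(q,j)$ occur in $v^{Z'}$. By (5), applied to the indicator function of the missing pairs, at most $3\eta N_A$ elements of $Z'$ are not intact.

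For $i\in Z\setminus A$, let $g_A(i)$ count the intact elements of $W=\pi^{-1}(i)$. By (2), $v^{Z'}=v^W\gg\!\!=h_{Z'\setminus W}$. So by (N), the three pairs of an intact $q\in W$ already occur in $v^W$. Lemma 1 now gives
$$\#_i\,u_{A\cup\{i\}}\ge3\,g_A(i).\tag{8}$$

*Low and high entries.* Call $i\in Z\setminus A$ *low for* $A$ if $g_A(i)<\frac45N_A/n$. If $I$ is the set of low entries, then (6) and the bound on non-intact entries give
$$\Bigl(\frac{|I|}n-4\eta\Bigr)N_A\le\sum_{i\in I}g_A(i)\le\frac{4|I|}{5n}N_A .$$
So at most $20\eta n$ entries are low for $A$.

Call $i\in B$ *high for* $B$ if $\#_iu_B>\frac65N_B/n$. By (6), at most $5\eta n$ entries are high for $B$.

If $i\in Z\setminus A$ is neither low for $A$ nor high for $A\cup\{i\}$, then (8) gives $\frac65N_{A\cup\{i\}}\ge\frac{12}5N_A$, that is,
$$N_{A\cup\{i\}}\ge2N_A.\tag{9}$$

*A random order.* Put $K=\lceil500\eta n\rceil$. Since $|Z|\ge n/6\ge900\eta n$, we have $K\le|Z|$. Choose distinct $i_1,\dots,i_K\in Z$ uniformly at random, and put $A_k=\{i_1,\dots,i_k\}$. Call step $k$ *bad* if $i_k$ is low for $A_{k-1}$ or high for $A_k$.

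Given $A_{k-1}$, the entry $i_k$ is uniform on a set with at least $400\eta n$ elements. So it is low with probability at most $1/20$.

Given $A_k$, the entry $i_k$ is uniform on $A_k$. So it is high with probability at most
$$\min(1,5\eta n/k)\le\tfrac1{10}\sqrt{K/k}.$$

As $\sum_{k\le K}k^{-1/2}\le2\sqrt K$, the expected number of bad steps is at most $K/20+K/5=K/4$. Fix a choice with $b\le K/4$ bad steps. By (7) and (9), $N_{A_K}\ge2^{K-2b}n$. The exponent is a positive integer and is at least $K/2\ge250\eta n$.

By (6), the open fraction of the successor at $A_K$ is at least $z-K/n-\eta\ge z-1/n-501\eta$. ∎

*Proof of Theorem 8(1).* Start from the configuration $(t,T)$, whose final length is $|t\otimes t|$, and apply Lemma 9 repeatedly. After $r$ rounds the length $n_r$ is at least $3\cdot2^r$, and the open fraction is at least
$$1-\sum_{k<r}\frac1{3\cdot2^k}-501\eta r\ \ge\ \frac13-501\eta r.$$
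So we can perform $H=\lfloor1/(3006\eta)\rfloor$ rounds.

Let $L=\lceil\log_2(1/\eta)\rceil$, which is at most $H/2$ for small $\varepsilon$. Then $\eta n_L\ge1$, and $\eta n_{r+1}\ge2^{\eta n_r}$ for $L\le r<H$. By Lemma 1 and (7),
$$|t\otimes t|\ge n_H/2\ge\eta n_H\ge\mathrm{tow}(H-L).\qquad∎$$

### 6.2 The construction

A join that rebalances the weights after every substitution runs into Lemma 2. One that never rebalances drifts away from the average. Ours rebalances only when progress becomes visible on a finite grid. The grid is refined only when the expected number of steps passes a multiple of a fixed amount, which happens boundedly often. As in the increment proof of Szemerédi's regularity lemma, this produces a tower.

**The ambient monad.** Let $\Omega=[0,1)^{\mathbb N}$ with the product Lebesgue measure $\lambda$, and let $\theta$ be the left shift. A *trace* is a function $\tau$ from $\Omega$ to finite words over the alphabet $\{2,3,\dots\}$. Write $\ell_\tau(\omega)$ for the length of $\tau(\omega)$.

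The pairs $(\tau,x)$ of a trace and a function $x:\Omega\to X$ form a monad, an update monad in the sense of Ahman and Uustalu (2014). The unit pairs the empty trace with a constant function. To evaluate $(\sigma,x)\gg\!\!=k$ at $\omega$, let $k(x(\omega))=(\rho,y)$ and $\omega'=\theta^{\ell_\sigma(\omega)}\omega$. The result is the word $\sigma(\omega)\rho(\omega')$ with the value $y(\omega')$. The monad laws hold because concatenation is associative and lengths add.

We shall select certain traces as *shapes*, and give each a finite partition of $\Omega$ into *cells*. The following will always hold:

> **(I)** A shape is constant on each of its cells. A cell on which it has length $d$ is defined by restricting $\omega_0,\dots,\omega_{d-1}$ to half-open intervals with rational endpoints.

Then $MX$ consists of the pairs $(\tau,x)$ in which $\tau$ is a shape and $x$ is constant on its cells. This is a finitary container whose positions are the cells.

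**Basic shapes and ranks.** The *basic* shapes are the empty trace, with one cell, and for each $n\ge2$ the constant one-letter trace $n$, whose $n$ cells divide the range of $\omega_0$ equally.

Give the letter $n$ the cost $\max(1,n-2)$, and a word the sum of the costs of its letters. The *rank* of a trace is the largest cost of its values. There are finitely many words of cost at most $D$, and they have length at most $D$. The only shapes of rank 0 or 1 are the basic ones.

**The other shapes of rank $D\ge2$.** Suppose that finitely many shapes of smaller rank have been defined. Let $R\ge2$ be a common denominator of all endpoints of their cells, with $R=6$ when $D=2$. For $k,d\ge1$, let
$$B(\omega;k,d)=\{\omega':\lfloor R^k\omega'_0\rfloor=\lfloor R^k\omega_0\rfloor,\ \ \lfloor R\omega'_i\rfloor=\lfloor R\omega_i\rfloor\text{ for }1\le i<d\}.$$
This box has measure $R^{-(k+d-1)}$. Let $\mathcal G_k$ be the partition of $\Omega$ into the boxes $B(\omega;k,D)$. Put
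$$\delta=\varepsilon R^{-D},\qquad r_0=1,\qquad r_{j+1}=r_j+D^2R^{\,r_j+D-1}.$$

A *candidate* is a trace $\tau$ of rank $D$ that is nowhere empty, has a value of length at least two, and, for some $k$, is constant on every box $B(\omega;k,\ell_\tau(\omega))$. Its *stage* is
$$j=\Bigl\lfloor\delta^{-1}\int\ell_\tau\,d\lambda\Bigr\rfloor\le D/\delta.$$
Let $m_\tau(\omega)$ be the minimum of $\ell_\tau$ on the member of $\mathcal G_{r_j}$ that contains $\omega$. Define
$$K_\tau=r_j+D\sum_{g\in\mathcal G_{r_j}}m_\tau(g),\qquad k_\tau(\omega)=K_\tau-m_\tau(\omega),$$
$$c_\tau(\omega)=B\bigl(\omega;k_\tau(\omega),\ell_\tau(\omega)\bigr).$$
Since $1\le m_\tau\le D$, we have
$$r_j\le k_\tau\le r_{j+1}.\tag{10}$$
The candidate is a shape, with cells $c_\tau(\omega)$, if

- **(S1)** $\tau$ is constant on every $c_\tau(\omega)$, and
- **(S2)** $\int m_\tau\,d\lambda\ge j\delta$.

**Lemma 10** (*cellLemma*). *The cells of such a shape form a finite partition satisfying (I), and there are finitely many shapes of rank $D$.*

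*Proof.* Let $m_\tau(\omega)=e$, and choose $\omega^*\in B(\omega;r_j,D)$ with $\ell_\tau(\omega^*)=e$. Let $\omega'\in B(\omega;r_j,e)$. The point $(\omega^*_0,\dots,\omega^*_{e-1},\omega'_e,\omega'_{e+1},\dots)$ lies in $B(\omega';r_j,D)$, and $\ell_\tau$ equals $e$ there because $\tau$ is a candidate. Hence $m_\tau(\omega')\le e$. Strict inequality is impossible, since the same argument with $\omega$ and $\omega'$ exchanged would give $m_\tau(\omega)<e$.

Thus $m_\tau$ is constant on $B(\omega;r_j,m_\tau(\omega))$, which contains $c_\tau(\omega)$. Together with (S1), this shows that $k_\tau$ and $\ell_\tau$ are constant on $c_\tau(\omega)$. So $c_\tau(\omega')=c_\tau(\omega)$ for all $\omega'\in c_\tau(\omega)$, and the cells form a partition. Property (I) is clear.

By (10), every cell is a union of members of $\mathcal G_{r_{J+1}}$, where $J=\lfloor D/\delta\rfloor$. This gives both finiteness claims. ∎

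This completes the recursive definition of $M$.

**Lemma 11** (*closureLemma*). *$M$ is closed under bind, and is therefore a monad.*

*Proof.* Let $(\tau,y)=(\sigma,x)\gg\!\!=k$, where $(\sigma,x)$ and all values of $k$ belong to $M$. On a cell $c$ of $\sigma$, the structure $k(x(\omega))$ is constant. Let $\rho_c$ be its shape. Both $\tau$ and $y$ are constant on the *composite cells* $c\cap\theta^{-\ell_\sigma(c)}c'$, where $c'$ is a cell of $\rho_c$.

If $\sigma$ is the empty trace, or if all $\rho_c$ are, the claim is immediate. Otherwise $\tau$ is nowhere empty, has a value of length at least two, and has some rank $D\ge2$. By (I), every value of $\rho_c$ occurs as a proper suffix of a value of $\tau$. So each $\rho_c$ has rank less than $D$. The rank of $\sigma$ is at most $D$, and is less than $D$ if $\sigma$ is basic.

We use the parameters of rank $D$. Put $\kappa=1$ if $\sigma$ has smaller rank, and $\kappa=k_\sigma$ otherwise. By the choice of $R$, the composite cell of $\omega$ contains $B(\omega;\kappa(\omega),\ell_\tau(\omega))$. In particular $\tau$ is a candidate, say of stage $j$.

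We claim that (S2) holds and that $k_\tau\ge\kappa$. Since $\ell_\sigma\le\ell_\tau$, there are two cases.

- *$\sigma$ has smaller rank, or has rank $D$ and a smaller stage.* Then $\kappa\le r_j\le k_\tau$ by (10). Moreover $\tau$ is constant on the members of $\mathcal G_{r_j}$. So $m_\tau=\ell_\tau$, which gives (S2).
- *$\sigma$ has rank $D$ and stage $j$.* Then $m_\tau\ge m_\sigma$, so (S2) is inherited. If $m_\tau=m_\sigma$, then $k_\tau=k_\sigma$. Otherwise $K_\tau\ge K_\sigma+D$, and so $k_\tau\ge K_\sigma\ge k_\sigma$.

Thus $c_\tau(\omega)$ lies inside the composite cell of $\omega$. This gives (S1), and shows that $y$ is constant on the cells of $\tau$. ∎

*Proof of Theorem 8(2).* Define $\mathit{meas}\,(\tau,x)=\int x\,d\lambda$. Monotonicity and Conditions 1 and 3 are clear. By (I), conditionally on a cell where the outer trace has length $d$, the sequence $\theta^d\omega$ again has law $\lambda$. This gives Condition 2. On basic shapes the measure is the average.

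Consider any other shape $\tau$, of rank $D$ and with $N$ cells. Put $v=R^{1-K_\tau}$. A cell has measure $vR^{-(\ell_\tau-m_\tau)}\le v$, so $v\ge1/N$. Call the cell *irregular* if $\ell_\tau>m_\tau$ on it.

By (S2) and the definition of the stage, $\int(\ell_\tau-m_\tau)\,d\lambda<\delta$. The irregular cells therefore have total measure less than $\delta$. Each has measure at least $vR^{-D}$, so there are at most $\delta R^D/v\le\varepsilon N$ of them. All other cells have measure $v\ge1/N$. For entries in $[0,1]$ it follows that
$$|\mathit{avg}\,(\tau,x)-\mathit{meas}\,(\tau,x)|\le\sum_c\max\Bigl(0,\frac1N-\lambda(c)\Bigr)\le\varepsilon.$$

Finally, the basic shape of length three has rank 1, so $t\otimes t$ has rank 2. For that rank, $R=6$, $J\le72/\varepsilon$ and $r_{j+1}=r_j+4\cdot6^{r_j+1}$. Each step of this recursion adds a bounded number of levels to a tower of twos. Hence
$$|t\otimes t|\le6^{\,r_{J+1}+1}\le\mathrm{tow}(\lceil C/\varepsilon\rceil).\qquad∎$$

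### 6.3 Backward induction in the new monad

Take an SDP with real rewards, finite non-empty control sets and non-empty lists of next states. Read these lists as structures of basic shape in the monad just constructed. Then $\mathit{val}$ takes an ordinary average at each step, and $\mathit{val}=\mathit{val}'$ by the theorem of Brede and Botta. Both $\mathit{meas}$ and $\mathit{avg}$ commute with affine rescaling, so we obtain:

**Corollary 12.** *Suppose all total rewards lie in an interval of length $\Delta$. Then, for every horizon, backward induction with the average is optimal to within $2\varepsilon\Delta$ for the unweighted average of total rewards over the $M$-structure of trajectories.*

This structure lists trajectories with repetitions, and backward induction never has to build it. The tower is the cost of representing probabilities by repetition in a way that obeys the monad laws.

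## 7 Discussion

**Graded monads and quotients.** Concatenation does respect averages on rectangular lists of lists. Fritz and Perrone (2019) use this to obtain a probability monad on metric spaces as a colimit of a graded monad of finite samples. The colimit identifies a sample with its repetitions, and so forgets its length. Proposition 3 shows that the length cannot be kept in an ordinary container monad, and Theorem 8 determines the cost of keeping it when a small error is allowed.

**Other no-go theorems.** Klin and Salamanca (2018) exclude all monad structures on the iterated powerset functor, and Zwart and Marsden (2020) exclude distributive laws between given monads. Our functors may carry many monad structures, and what is excluded is a prescribed algebra. The obstruction is a termination argument, which is what allows a quantitative version.

**The role of symmetry.** Theorem 4 fails without symmetry, as the measure of Sec. 6.2 shows. It also fails if every shape has at most one position, because the average is admissible for the identity monad. We have not determined which families of multiplicities $(c_s)$ occur on a given container.

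**Plain lists.** All the negative results apply to the list functor. The container of Sec. 6.2, however, has many shapes of the same length, and its join uses them to remember which substitutions have taken place. We do not know whether lists themselves, with only one shape of each length, carry admissible measures arbitrarily close to the average for suitable joins.

## 8 Conclusion

For real, additive rewards, the failure of the average in monadic backward induction cannot be blamed on concatenation. On a finitary container that can hold two entries, no lawful join repairs it, and the only symmetric admissible measures that preserve constants are the worst case and the best case. An approximate repair exists at every accuracy ε, but the smallest possible three-by-three join then has a length that is a tower of height Θ(1/ε).

## References

Abbott, M., Altenkirch, T., Ghani, N. and McBride, C. (2004) Constructing polymorphic programs with quotient types. *Mathematics of Program Construction*.

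Ahman, D. and Uustalu, T. (2014) Update monads: cointerpreting directed containers. *TYPES 2013*.

Benyamine, A., Grand-Clément, J., Petrik, M., Jordan, M. I. and Durmus, A. (2026) Dynamic programming for epistemic uncertainty in Markov decision processes. arXiv:2602.03381.

Botta, N., Jansson, P. and Ionescu, C. (2017) Contributions to a computational theory of policy advice and avoidability. *J. Funct. Program.* **27**, e23.

Brede, N. and Botta, N. (2021) On the correctness of monadic backward induction. *J. Funct. Program.* **31**. arXiv:2008.02143.

Fritz, T. and Perrone, P. (2019) A probability monad as the colimit of spaces of finite samples. *Theory Appl. Categ.* **34**. arXiv:1712.05363.

Isbell, J. R. (1958) A class of simple games. *Duke Math. J.* **25**.

Kirby, L. and Paris, J. (1982) Accessible independence results for Peano arithmetic. *Bull. London Math. Soc.* **14**.

Klin, B. and Salamanca, J. (2018) Iterated covariant powerset is not a monad. *MFPS 2018*.

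Kolmogorov, A. N. (1930) Sur la notion de la moyenne. *Atti Accad. Naz. Lincei* **12**.

Kupper, M. and Schachermayer, W. (2009) Representation results for law invariant time consistent functions. *Math. Financ. Econ.* **2**.

Marthe, A., Garivier, A. and Vernade, C. (2023) Beyond average return in Markov decision processes. arXiv:2310.20266.

McDermott, D., Piróg, M. and Uustalu, T. (2020) Degrading lists. *PPDP 2020*, article 6.

Nagumo, M. (1930) Über eine Klasse der Mittelwerte. *Japan. J. Math.* **7**.

Zwart, M. and Marsden, D. (2020) No-go theorems for distributive laws. arXiv:2003.12531.

## Appendix A: The Kolmogorov–Nagumo argument

We complete the proof of Lemma 6. The functional $E:\mathcal D\to\mathbb R$ is monotone, commutes with translations, and satisfies $E\delta_a=a$ and (4). The first two properties make it 1-Lipschitz in the locations of the atoms. For $a<b$ and $p\in\mathbb A$, put
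$$h(p)=E\bigl((1-p)\delta_a+p\delta_b\bigr)\in[a,b].$$

**Degenerate cases.** Suppose $h(p)=a$ for some $a<b$ and $0<p<1$. Then $\nu=(1-p)\delta_0+p\delta_{b-a}$ has $E\nu=0$. By (4) and translation, convolution with $\nu$ preserves $E$, so $E(\nu^{*k})=0$ for all $k$.

Let $\mu\in\mathcal D$ have least atom $0$. For large $k$, the mass of $\nu^{*k}$ at or below the greatest atom of $\mu$ is less than $\mu(\{0\})$. Then $\nu^{*k}$ stochastically dominates $\mu$, and $0\le E\mu\le0$. By translation, $E$ is the minimum. Dually, if $h(p)=b$ for some $a<b$ and $0<p<1$, then $E$ is the maximum.

**The remaining case.** Now $a<h(p)<b$ for all $a<b$ and $0<p<1$. Fix $a<b$. By (4),
$$h\Bigl(\sum q_ip_i\Bigr)=E\Bigl(\sum q_i\,\delta_{h(p_i)}\Bigr)\tag{11}$$
for $p_i,q_i\in\mathbb A$ with $\sum q_i=1$.

Given $p<q$ in $\mathbb A$, choose $s\in\mathbb A\cap(0,1)$ with $(1-s)p+s\le q$. Then
$$h(q)\ge E\bigl((1-s)\delta_{h(p)}+s\delta_b\bigr)>h(p),$$
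so $h$ is strictly increasing.

Fix any $s\in\mathbb A\cap(0,1)$. By (11) and continuity, the closure of the range of $h$ is closed under $(x,y)\mapsto E((1-s)\delta_x+s\delta_y)$. For $x<y$ this value lies strictly between $x$ and $y$. The closure therefore has no gaps, and equals $[a,b]$. So $h$ extends to an increasing homeomorphism $[0,1]\to[a,b]$. By (11) and continuity, its inverse $\varphi$ satisfies
$$\varphi(E\mu)=\int\varphi\,d\mu\tag{12}$$
for all $\mu\in\mathcal D$ supported in $[a,b]$.

Any continuous $\psi$ that satisfies (12) on $[a,b]$ has $\psi(h(p))=(1-p)\psi(a)+p\psi(b)$, so it is an affine function of $\varphi$. After normalising to $\varphi(0)=0$ and $\varphi(1)=1$, the functions obtained on increasing intervals thus agree. They define a continuous, strictly increasing $\varphi$ that satisfies (12) on all of $\mathbb R$.

Since $E$ commutes with translations, $x\mapsto\varphi(x+y)$ satisfies (12) too. Hence, for some function $\alpha$,
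$$\varphi(x+y)=\alpha(y)\varphi(x)+\varphi(y).$$
The left-hand side is symmetric in $x$ and $y$. Taking $y=1$ gives $\alpha=1+\gamma\varphi$, where $\gamma=\alpha(1)-1$.

If $\gamma=0$, then $\varphi$ is additive, so $\varphi(x)=x$ and $E$ is the expectation. Otherwise $\alpha$ is continuous and non-constant, and $\alpha(x+y)=\alpha(x)\alpha(y)$. So $\alpha(x)=e^{\beta x}$ with $\beta\ne0$, and (12) gives $E\mu=\beta^{-1}\log\int e^{\beta a}\,d\mu(a)$. ∎
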